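# On the Signals Missed by Hard Thresholding Pursuit with Relaxed Sparsity: A Ball of Sharp Radius under Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Hard thresholding pursuit (HTP) is often run with a sparsity level $k$ above the true sparsity $s$. We show that the spare coordinates can erase the signal. Consider least squares in dimension $d$ with independent $N(0,\sigma^2)$ noise and restricted eigenvalues of order $k+s$ in $[m,M]$, and let

$$\Lambda=\big(m^{-1/2}-M^{-1/2}\big)\,\sigma\sqrt{2k\log d}.$$

Fix $s$, any $m<M$ and a step size at most $1/M$, and let $k\to\infty$ with $\log k=o(\log d)$. We construct a single design, depending on $k$, with the following property. For every signal of norm at most $(1-\varepsilon)\Lambda$ on a given set of $s$ coordinates, HTP started at zero returns none of these coordinates with high probability. The same happens for a correlated Gaussian design with $O(k^2\log d)$ rows.

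For step sizes below $1/(2M)$ the radius is sharp: on every design, entries above $(1+\varepsilon)\Lambda$ suffice for HTP to find and keep the support within $O(s)$ iterations. In this regime, the results determine how far the signal condition of Shen and Li (2017a) can be weakened, including the constant.

## 1. Introduction

A basic task in high-dimensional statistics is to locate the nonzero entries of an $s$-sparse vector $\bar x\in\mathbb R^d$ from

$$y=A\bar x+w,\qquad w\sim N(0,\sigma^2I_n).$$

Let $F(x)=\frac12\|y-Ax\|^2$. Hard thresholding pursuit (Foucart, 2011) takes a sparsity level $k$ and a step size $\eta$, starts at $x^0=0$, and repeats

$$
\begin{aligned}
&\text{(HTP1)}\quad b^{t+1}=x^t-\eta\nabla F(x^t),\\
&\text{(HTP2)}\quad S^{t+1}=\text{the indices of the $k$ largest entries of }|b^{t+1}|,\\
&\text{(HTP3)}\quad x^{t+1}=\arg\min\{F(x):\operatorname{supp}(x)\subset S^{t+1}\}.
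\end{aligned}
$$

Ties are broken arbitrarily. When $k>s$, support recovery means that $S^t$ contains the support of $\bar x$.

Shen and Li (2017a) give a bound of $O(s\kappa\log\kappa)$ iterations for this task, where $\kappa=M/m$ is the restricted condition number. Their analysis (Lemmas 15, 18 and 19 of their supplement) needs the smallest nonzero magnitude $\bar x_{\min}$ to be at least of order

$$\frac{\sqrt\kappa}{m}\,\|\nabla_{k+s}F(\bar x)\|,$$

where the norm is taken over the $k+s$ largest entries of the gradient. Under Gaussian noise, the usual estimate of this norm turns the condition into

$$\bar x_{\min}\gtrsim\kappa\,\sigma\sqrt{k\log d/m}.\tag{1}$$

For an orthogonal design, order $\sigma\sqrt{\log d/m}$ is enough. The factor $\sqrt k$ in (1) comes from bounding one entry of the error by its Euclidean norm. It is therefore natural to suspect that it disappears when the noise is random and $\kappa$ is close to one, at least for generic signal values.

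### 1.1. Contribution

We show that the factor $\sqrt k$ is necessary, and we find its coefficient. In this summary $m<M$ and $\eta$ are fixed, $k\to\infty$, and $\log k=o(\log d)$.

1. **A ball of missed signals.** For fixed $s$ and $\eta\le1/M$, one design makes HTP discard the entire support of every signal on a given $s$-set with norm at most $(1-\varepsilon)\Lambda$, each with high probability (Theorem 4). The design depends on $k$, but not on the signal values, the noise level or the step size. Its condition number may be arbitrarily close to one.

2. **The exact threshold.** For $s=o(k)$ and $\eta<1/(2M)$, the signal strength needed in the worst case over designs is $(1+o(1))\Lambda$ (Corollary 7). Thus the factor $\kappa$ in (1) can be replaced by $\sqrt2\,(1-\kappa^{-1/2})$, and by nothing smaller.

3. **Two variants.** The ball persists for a correlated Gaussian design with $O(k^2\log d)$ rows (Theorem 5). For $s\ge3$ and a specially chosen signal, the threshold is also attained with equal column norms, and with no iterate ever containing the support (Prop. 6).

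The signals in question are easy to find. On our design, keeping the $s$ largest entries of $|A^\top y|$ recovers any signal in the ball whose entries exceed a constant times $\sigma\sqrt{\log d}$. For these signals HTP has the support after one iteration and loses it at the second.

### 1.2. Related Work

Relaxing the sparsity is the standard way to analyze hard thresholding at an arbitrary condition number (Jain et al., 2014). Axiotis and Sviridenko (2022) show that iterative hard thresholding needs a relaxation of order $\kappa^2$. For support recovery by relaxed HTP, Yuan et al. (2016) use a condition of order $\sqrt k\,\|\nabla F(\bar x)\|_\infty/m$. Shen and Li (2017a,b), building on Bouchot et al. (2016), bound the number of iterations independently of the signal values. Guo et al. (2020) treat overspecified best subset selection and a two-stage thresholding method. Their margin condition holds when $\bar x_{\min}\gtrsim\sigma\sqrt{k\log d/m}$, with an unspecified constant. These signal conditions are sufficient ones.

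Other procedures avoid the factor $\sqrt k$. Zhang et al. (2025) do so under restricted isometry by choosing the sparsity level of HTP from the data. Chen et al. (2026) do so for isotropic random designs with a three-stage method. Their lower bounds concern signals and noise that may depend on the design, whereas our noise is independent.

The closest constructions come from post-selection inference. Berk et al. (2013, Example 6.2) correlate one column with many others and show that a search over all submodels can move its coefficient by many standard errors. Bachoc et al. (2018) adapt this to restricted isometries, with bounds that match up to constants in a range of parameters. We borrow the idea of many weakly correlated columns, and our upper bound also uses a union bound over submodels. Our lower bound needs more than a large displacement. The submodel must be chosen by the algorithm, and the displacement must cancel an unknown coefficient to relative accuracy about $k^{-1/2}$, for every value in a ball.

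### 1.3. Notation

We write $\|\cdot\|$ for the Euclidean norm, $[s]=\{1,\dots,s\}$ and $S=\operatorname{supp}(\bar x)$. The vector $x_T$ agrees with $x$ on $T$ and is zero elsewhere. The minimizer of $F$ over vectors supported on $T$ is $x(T)$, and its *proxy* is $b(T)=x(T)-\eta\nabla F(x(T))$.

A matrix $A$, with columns $a_j$, is *$(m,M,K)$-conditioned* if

$$m\|x\|^2\le\|Ax\|^2\le M\|x\|^2\quad\text{for all $K$-sparse }x.$$

Equivalently, $F$ is restricted strongly convex and restricted smooth at level $K$. Throughout, $m>0$, $\sigma>0$, and

$$c_*=m^{-1/2}-M^{-1/2},\qquad\Lambda=c_*\sigma\sqrt{2k\log d}.$$

For columns of norm about $\sqrt n$, divide the model by $\sqrt n$. This replaces $\sigma$ by $\sigma/\sqrt n$.

## 2. Signals That HTP Recovers

In this section $|S|=s$, $k+s\le d$, and we use two assumptions.

**(A1)** $A$ is $(m,M,k+s)$-conditioned, and $\|Ax\|^2\le M'\|x\|^2$ for all $2k$-sparse $x$, where $M'\ge M$.

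**(A2)** $0<\eta<1/M'$ and $k\ge4s/(\eta m)^2$.

One can always take $M'=2M$, by splitting a $2k$-sparse vector into two halves. For $\delta\in(0,1)$ put

$$\lambda=\sigma\big(1+\sqrt{2\log(d/\delta)}\big).$$

We first bound the part of an arbitrary signal that can be missed.

**Proposition 1.** *Assume (A1) and (A2). With probability at least $1-3\delta$, for all sufficiently large $t$,*

$$\|\bar x_{S\setminus S^t}\|\le c_*\lambda\sqrt k+\frac{3\lambda\sqrt s}{\eta m^{3/2}}.$$

A small margin above the leading term gives recovery in a number of iterations that does not depend on the signal values.

**Theorem 2.** *Assume (A1) and (A2). Let $\varepsilon\in(0,1]$, and suppose that*

$$\bar x_{\min}\ge\Big(c_*+\frac{\varepsilon}{\sqrt m}\Big)\lambda\sqrt k+\frac{5\lambda}{\eta m^{3/2}}.\tag{2}$$

*With probability at least $1-3\delta$, we have $S\subset\operatorname{supp}(x^t)$ for all*

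$$t\ge\frac{128\,s\log(16\kappa/\varepsilon^2)}{\varepsilon^2\,\eta m\,(1-\eta M')}.$$

With $M'=2M$, $\eta=1/(4M)$ and fixed $\varepsilon$, the count is $O(s\kappa\log(2\kappa))$, the order stated by Shen and Li (2017a).

## 3. Signals That HTP Misses

### 3.1. The Design

Let $m<M$, and let the integers $\ell,s,k,K$ satisfy

$$1\le\ell\le s\le k/2,\qquad k\le K\le3k.\tag{3}$$

The first $\ell$ coordinates are the ones to be hidden. The main case is $\ell=s$, and allowing $\ell<s$ lets $s$ grow with $k$. We call the indices $j>s$ *decoys*. Put

$$r=k-s,\quad\gamma=(mM)^{1/4},\quad\beta=\sqrt M-\sqrt m,\quad P=\beta\sqrt{r/K},\quad R=\sqrt{\gamma^2+P^2}.$$

Then

$$c_*=\beta/\gamma^2,\qquad m<\gamma^2<R^2\le M+m-\sqrt{mM}<M.\tag{4}$$

Let $\mathbb B$ be the closed ball of radius $P$ in $\mathbb R^\ell$, which we identify with the first $\ell$ coordinates of $\mathbb R^d$. For $p\in\mathbb B$ define

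$$q(p)=\sqrt{R^2-\|p\|^2}\in[\gamma,R].$$

Given points $p_{s+1},\dots,p_d\in\mathbb B$, write $q_j=q(p_j)$ and define $A\in\mathbb R^{d\times d}$ by

$$a_i=\gamma e_i\quad(i\le s),\qquad a_j=\frac{p_j}{\sqrt r}+q_je_j\quad(j>s).\tag{5}$$

**Proposition 3.** *For any points $p_j\in\mathbb B$, the matrix (5) is $(m,M,K)$-conditioned.*

Let $A_\star$ be the matrix obtained by spreading the $p_j$ evenly over $\mathbb B$, as in Lemma 10. It is deterministic and depends only on $m,M,\ell,s,k,K,d$.

The reason for this choice is as follows. Write $h=y_{[\ell]}/\sqrt r$ and $z_j=y_j$. The first iteration ranks the decoys by the magnitude of the score

$$g_j=\langle p_j,h\rangle+q_jz_j.$$

If $r$ selected decoys fit their own noise entries exactly, the residual in the first $\ell$ rows is

$$r^{-1/2}\sum_j\big(h-p_jz_j/q_j\big).$$

Each summand is the gradient of the score with respect to $p_j$. Since the $p_j$ are evenly spread, the divergence theorem reduces the expected sum to a negligible boundary term. The decoys therefore explain the signal as a by-product of fitting the noise, and the true coordinates receive almost no weight.

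### 3.2. Main Results

Define

$$\Lambda_K=c_*\sigma\,(k-s)\sqrt{2\log d/K}.$$

If $K=k+s$ and $s=o(k)$, then $\Lambda_K=(1-o(1))\Lambda$. If $K=2k+s$, then $\Lambda_K\ge0.3\,\Lambda$ for all $k\ge2s$.

**Theorem 4.** *Fix $m<M$, $\eta\in(0,1/M]$, $\ell\ge1$ and $\varepsilon,\delta\in(0,1)$. There is a constant $C$, depending only on these parameters, such that the following holds under (3) whenever $k\ge C$ and $d\ge k^C$. Let $\bar x$ be any vector supported in $[s]$ with*

$$\|\bar x_{[\ell]}\|\le(1-\varepsilon)\Lambda_K,\qquad|\bar x_i|\ge C\sigma\sqrt{\log d}\quad\text{for }\ell<i\le s.$$

*Then, with probability at least $1-\delta$, HTP on the design $A_\star$ satisfies*

$$S^t\cap[\ell]=\emptyset\quad\text{for all }t\ge2.$$

*On the same event, if also $|\bar x_i|\ge C\sigma\sqrt{\log d}$ for $i\le\ell$, then the $s$ largest entries of $|A_\star^\top y|$ are indexed by $[s]$.*

When $\ell=s$, the only hypothesis on the signal values is the norm bound, and the output contains no true coordinate.

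**Remark.** A step size $\eta\in(1/M,1/m)$ is covered by applying the theorem with $1/\eta$ in place of $M$. The coefficient $c_*$ becomes $m^{-1/2}-\sqrt\eta$, which is still positive. The proof also shows that Theorem 4 holds when (HTP3) is solved only up to an objective error of $\sigma^2(\log d)/C$.

The effect does not require as many observations as variables.

**Theorem 5.** *In the setting of Theorem 4, let $\ell=s$ and $n\ge Ck^2\log d$, with $C$ sufficiently large. Let $X\in\mathbb R^{n\times d}$ have independent $N(0,A_\star^\top A_\star/n)$ rows, independent of the noise. For every $\bar x$ supported in $[s]$ with $\|\bar x\|\le(1-\varepsilon)\Lambda_K$, the following holds with probability at least $1-\delta$. The matrix $X$ is $((1-\varepsilon)m,(1+\varepsilon)M,K)$-conditioned, and HTP on $y=X\bar x+w$ satisfies $S^t\cap[s]=\emptyset$ for all $t\ge2$.*

The columns of $A_\star$ have unequal norms, and its first iterate may contain the support. For a specially chosen signal, both features can be removed.

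**Proposition 6.** *Fix $m<M$, $\eta\in(0,1/M]$ and $\varepsilon,\delta\in(0,1)$. There is a constant $C$ such that, whenever $3\le s\le k/2$, $k\le K\le3k$, $k\ge C$ and $d\ge k^C$, there exist an $(m,M,K)$-conditioned design with equal column norms and an $s$-sparse signal with $\bar x_{\min}\ge(1-\varepsilon)\Lambda_K$ for which*

$$\Pr\big(S\not\subset S^t\text{ for all }t\ge1\big)\ge1-\delta.$$

Together with Section 2, these results identify the threshold.

**Corollary 7.** *Fix $m<M$, $\eta\in(0,1/(2M))$ and $\varepsilon\in(0,1)$. Let $k\to\infty$ with $s=o(k)$ and $\log k=o(\log d)$, and consider $(m,M,k+s)$-conditioned designs. Each conclusion below holds with probability tending to one.*

1. *For every design and every $s$-sparse signal with $\bar x_{\min}\ge(1+\varepsilon)\Lambda$, all iterates after the first $O(s)$ contain $S$.*
2. *For some design and some $s$-sparse signal with $\bar x_{\min}\ge(1-\varepsilon)\Lambda$, no iterate after the first contains $S$.*
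3. *Let $s$ be fixed. On one design, every signal supported in $[s]$ with $\|\bar x\|\le(1-\varepsilon)\Lambda$ has $S^t\cap S=\emptyset$ for all $t\ge2$. On every design, every $s$-sparse signal with $\|\bar x\|\ge(1+\varepsilon)\Lambda$ has $S^t\cap S\ne\emptyset$ for all large $t$.*

## 4. Conclusion

In the regime of Corollary 7, the worst-case signal strength needed by HTP under Gaussian noise is $(1+o(1))\Lambda$. For fixed $s$, a single design makes it fail throughout the corresponding ball. Enlarging $k$ thus has a real statistical cost, even for nearly orthogonal designs.

Our designs are correlated and tailored to $k$, and the lower bounds use the initialization $x^0=0$. We do not determine the sharp constant when $s$ is proportional to $k$, or when $\log k$ is proportional to $\log d$.

## A. Technical Lemmas

The first lemma is the source of the constant $c_*$. It is a form of the inequality of Shisha and Mond (1967), and we include a short proof.

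**Lemma 8.** *Let $H$ be symmetric with spectrum in $[m,M]$. If $(Hv)_S=0$, then $\|v_S\|\le c_*\|H^{1/2}v\|$.*

*Proof.* Put $\mu=(mM)^{-1/2}$. Since $\langle v_S,Hv\rangle=0$,

$$\|v_S\|^2=\langle v_S,v-\mu Hv\rangle=\big\langle(H^{-1/2}-\mu H^{1/2})v_S,\;H^{1/2}v\big\rangle.$$

The function $t^{-1/2}-\mu t^{1/2}$ decreases from $c_*$ to $-c_*$ on $[m,M]$. The Cauchy–Schwarz inequality gives the claim. ∎

**Lemma 9.** *Assume (A1), and let $x^\circ=x(S)$. With probability at least $1-3\delta$,*

$$\|x^\circ-\bar x\|_\infty\le\lambda/\sqrt m,\qquad\|A(x(S\cup D)-x^\circ)\|\le\lambda\sqrt{|D|}\tag{6}$$

*for all sets $D$ disjoint from $S$ with $|D|\le k$.*

*Proof.* Each entry of $x^\circ-\bar x$ is a centered Gaussian with variance at most $\sigma^2/m$. The first bound therefore fails with probability at most $s\delta/d\le\delta$.

Let $\Pi_T$ project onto the span of the columns in $T$. Then

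$$A(x(S\cup D)-x^\circ)=(\Pi_{S\cup D}-\Pi_S)w.$$

For $|D|=j\ge1$, its norm is distributed as $\sigma\chi_j$. The bound $\Pr(\chi_j>\sqrt j+t)\le e^{-t^2/2}$ shows that it exceeds $\lambda\sqrt j$ with probability at most $(\delta/d)^j$. Summing over $D$ gives at most $e^\delta-1\le2\delta$. ∎

**Lemma 10.** *For every $N\ge1$ there are $N$ points $p_j\in\mathbb B$, not necessarily distinct, such that every $L$-Lipschitz scalar or vector function $f$ on $\mathbb B$ satisfies*

$$\Big\|\sum_jf(p_j)-\frac{N}{\operatorname{vol}\mathbb B}\int_{\mathbb B}f\Big\|\le C_0LN^{\ell/(\ell+1)},$$

*where $C_0$ depends only on $\ell$ and $\beta$.*

*Proof.* Intersect $\mathbb B$ with a grid of side $N^{-1/(\ell+1)}$. This gives $O(N^{\ell/(\ell+1)})$ cells. In each cell place $N$ times its relative volume many points, rounded up or down so that the total is $N$.

We may assume $f(0)=0$, so that $\|f\|\le LP$. Rounding costs at most $LP$ per cell. The variation of $f$ within cells costs at most $NL\sqrt\ell\,N^{-1/(\ell+1)}$ in total. ∎

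## B. Proofs for Section 2

We work on the event (6). For $t\ge1$ define

$$U=S\setminus S^t,\quad u=|U|,\quad\alpha_t=\|x^\circ_U\|,\quad G_t=\|\nabla_UF(x^t)\|,\quad\Delta_t=\|b^{t+1}_{S^{t+1}}-x^t\|.$$

By (HTP3) and Lemma 13 of Shen and Li (2017a), $M'$-smoothness at level $2k$ gives

$$F(x^{t+1})\le F(b^{t+1}_{S^{t+1}})\le F(x^t)-\frac{1-\eta M'}{2\eta}\Delta_t^2.\tag{7}$$

**Lemma 11.** *Under (A1) and (A2), for all $t\ge1$,*

$$m\big(\alpha_t-c_*\lambda\sqrt k\big)\le G_t\le\frac2\eta\Big(\Delta_t+\lambda\sqrt{u/m}\Big).$$

*Proof.* Write $x=x^t$, $D=S^t\setminus S$ and $\hat x=x(S\cup D)$. The gradient at $x$ vanishes on $S^t$, so its restriction to $S\cup D$ has norm $G_t$. Hence

$$\|x-\hat x\|\le G_t/m,\qquad F(x)-F(\hat x)\le G_t^2/(2m).\tag{8}$$

The gradients at $\hat x$ and $x^\circ$ both vanish on $S$. Lemma 8, applied to the Gram matrix of $S\cup D$, and (6) give

$$\|(\hat x-x^\circ)_S\|\le c_*\lambda\sqrt k,\qquad\|\hat x_D\|\le\lambda\sqrt{|D|/m}.\tag{9}$$

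Since $x_U=0$, we get $\alpha_t\le c_*\lambda\sqrt k+G_t/m$. This is the first inequality.

For the second, note that $|D|=k-s+u$. Let $J\subset D$ index the $u$ entries of $x$ in $D$ of smallest magnitude. Comparing $S^{t+1}$ with the $k$-set $(S^t\setminus J)\cup U$ gives

$$\|x\|^2-\|x_J\|^2+\eta^2G_t^2\le\|b^{t+1}_{S^{t+1}}\|^2\le\|x\|^2+\Delta_t^2.$$

Therefore

$$\eta G_t\le\Delta_t+\sqrt{u/|D|}\,\|x_D\|\le\Delta_t+\lambda\sqrt{u/m}+\sqrt{s/k}\;G_t/m,$$

where we used (8), (9) and $u/|D|\le s/k$. By (A2), the last term is at most $\eta G_t/2$. ∎

### B.1. Proof for Prop. 1

*Proof.* There are finitely many supports, so (7) forces $\Delta_t=0$ for all large $t$. Lemma 11 then gives

$$\alpha_t\le c_*\lambda\sqrt k+\frac{2\lambda\sqrt s}{\eta m^{3/2}}.$$

Finally, $\|\bar x_U\|\le\alpha_t+\lambda\sqrt{s/m}$ and $\eta m\le1$. ∎

### B.2. Proof for Theorem 2

*Proof.* By (2) and (6),

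$$\min_{i\in S}|x_i^\circ|\ge\Big(c_*+\frac\varepsilon{\sqrt m}\Big)\lambda\sqrt k+\frac{4\lambda}{\eta m^{3/2}}.\tag{10}$$

**Step 1: a recovered support is kept.** Suppose that $S\subset S^t$, and let $D=S^t\setminus S$. By (9) and (10),

$$|b_i^{t+1}|=|x_i^t|\ge4\lambda/\sqrt m\quad\text{for all }i\in S.$$

Assume that some $i\in S$ is dropped. Then $D'=S^{t+1}\setminus S$ satisfies $|D'|>|D|$ and $\|b^{t+1}_{D'}\|\ge4\lambda\sqrt{|D'|/m}$.

On the other hand, for $J=D'\setminus D$,

$$-\nabla_JF(x^t)=A_J^\top(\Pi_{S\cup J}-\Pi_S)w-A_J^\top(\Pi_{S\cup D}-\Pi_S)w.$$

By (6), this has norm at most $2\lambda\sqrt{M|D'|}$. Using (9) and $\eta\sqrt M\le m^{-1/2}$, we obtain

$$\|b^{t+1}_{D'}\|\le\|x^t_D\|+\eta\|\nabla_JF(x^t)\|\le3\lambda\sqrt{|D'|/m},$$

a contradiction.

**Step 2: progress before recovery.** Suppose that $u\ge1$. Lemma 11 and (10) imply

$$G_t\ge\varepsilon\lambda\sqrt{mk}+\frac{4\lambda}{\eta}\sqrt{u/m},\qquad\text{and hence}\qquad\Delta_t\ge\eta G_t/4.\tag{11}$$

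Define $V_t=F(x^t)-F(x^\circ)+\lambda^2k$. By (8) and (11),

$$V_t\le\frac{G_t^2}{2m}+\lambda^2k\le\frac{2G_t^2}{\varepsilon^2m}.$$

Thus (7) gives

$$V_{t+1}\le(1-\rho)V_t,\qquad\rho=\frac{\varepsilon^2\eta m(1-\eta M')}{64}.\tag{12}$$

Next we compare $V_t$ with $\alpha_t$. With $\hat x$ as in Lemma 11, (6) gives

$$
\begin{aligned}
V_t&=\tfrac12\|A(x^t-\hat x)\|^2-\tfrac12\|A(x^\circ-\hat x)\|^2+\lambda^2k\\
&\ge\tfrac12\|A(x^t-\hat x)\|^2+\tfrac12\|A(x^\circ-\hat x)\|^2\ge\tfrac14\|A(x^t-x^\circ)\|^2.
\end{aligned}
$$

Also $F(x^t)\le F(x^\circ_{S\cap S^t})\le F(x^\circ)+M\alpha_t^2/2$, and (10) gives $\lambda^2k\le m\alpha_t^2/\varepsilon^2$. Consequently,

$$m\alpha_t^2/4\le V_t\le2\kappa m\alpha_t^2/\varepsilon^2.\tag{13}$$

**Step 3: counting scales.** As in Bouchot et al. (2016) and Shen and Li (2017a), we group the iterations by the size of the missing part. Order the entries of $x^\circ$ by decreasing magnitude, and let $L_i=\sum_{j\ge i}(x_j^\circ)^2$, so that $L_{s+1}=0$.

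Assign $t$ to class $i$ if $L_{i+1}<\alpha_t^2\le L_i$. Then $U$ contains an index at most $i$, so

$$\alpha_t^2\ge\max\{(x_i^\circ)^2,L_{i+1}\}\ge L_i/2.$$

By (12) and (13), two times before recovery in the same class differ by at most $\rho^{-1}\log(16\kappa/\varepsilon^2)$. Recovery therefore occurs by time

$$1+s\big(1+\rho^{-1}\log(16\kappa/\varepsilon^2)\big)\le2s\rho^{-1}\log(16\kappa/\varepsilon^2).$$

Step 1 completes the proof. ∎

## C. Proofs for Section 3

### C.1. Proof for Prop. 3

*Proof.* The quadratic form $(\gamma a+\beta b)^2+\gamma^2b^2$ has trace $m+M$ and determinant $mM$. Hence, for all real $a,b$,

$$m(a^2+b^2)\le(\gamma a+\beta b)^2+\gamma^2b^2\le M(a^2+b^2).\tag{14}$$

The columns with $\ell<i\le s$ are orthogonal to all others and have squared norm in $[m,M]$. We may thus assume that the $K$-sparse vector $x$ vanishes there. Put

$$a=\|x_{[\ell]}\|,\quad Z^2=\sum_{j>s}x_j^2,\quad b^2=P^{-2}\sum_{j>s}\|p_j\|^2x_j^2,\quad v=r^{-1/2}\sum_{j>s}p_jx_j.$$

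Then $0\le b\le Z$. The Cauchy–Schwarz inequality gives $\|v\|\le\sqrt{K/r}\,Pb=\beta b$, and

$$\|Ax\|^2=\|\gamma x_{[\ell]}+v\|^2+\gamma^2b^2+R^2(Z^2-b^2).$$

By (14) and $R^2\le M$, this is at most $M(a^2+Z^2)$.

For the lower bound, let $b'=\|v\|/\beta\le Z$. Then

$$\|Ax\|^2\ge(\gamma a-\beta b')^2+\gamma^2b'^2+\gamma^2(Z^2-b'^2)\ge m(a^2+Z^2).\qquad∎$$

### C.2. The First Selection and the Refit

By scaling, we take $\sigma=1$. Put

$$\zeta=\sqrt{2\log d},\qquad B=\{\ell+1,\dots,s\}.$$

It suffices to prove that the success probability tends to one along every sequence of instances with

$$k\to\infty,\qquad k=d^{o(1)},\qquad\min_{i\in B}|\bar x_i|/\zeta\to\infty,$$

where the last condition is void if $B$ is empty. For Theorem 5 we add $n/(k^2\log d)\to\infty$. Indeed, if no constant $C$ worked, the counterexamples for $C=1,2,\dots$ would form such a sequence.

Implied constants may depend on $m,M,\eta,\ell,\varepsilon$. Note that $\beta/\sqrt6\le P\le\beta$ by (3).

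Recall that $h=y_{[\ell]}/\sqrt r$. For each decoy $j$ write

$$z_j=y_j,\qquad g_j=\langle a_j,y\rangle=\langle p_j,h\rangle+q_jz_j,\qquad\xi_j=h-\frac{p_jz_j}{q_j}.$$

Let $D_\star$ consist of the $r$ decoys with the largest $|g_j|$. The following lemma is the main step.

**Lemma 12.** *Let the $p_j$ be given by Lemma 10 with $N=d-s$. Let the $z_j$ be independent standard Gaussians, and let $h$ be deterministic with*

$$\|h\|\le(1-\varepsilon/2)P\zeta/\gamma.\tag{15}$$

*Uniformly in $h$, the following hold with probability tending to one.*

- **(E1)** $\max_j|z_j|\le\zeta$ *and* $\max_j|g_j|=O(\zeta)$.
- **(E2)** *The $2k$ decoys with the largest $|g_j|$ all have* $|z_j|\ge(1-o(1))\zeta$.
- **(E3)** *At least $2k$ decoys have* $q_j|z_j|\ge(1-o(1))R\zeta$.
- **(E4)** $\big\|\sum_{j\in D_\star}\xi_j\big\|=o(\zeta\sqrt r)$.

*Proof.* Let $\varphi$ and $\bar\Phi$ be the standard Gaussian density and upper tail, and put

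$$\tau_*=R\sqrt{\zeta^2+\|h\|^2}=\Theta(\zeta).$$

For $p\in\mathbb B$ and $z\in\mathbb R$, write $q=q(p)$ and $g=\langle p,h\rangle+qz$. Lagrange's identity for the vectors $(p,q)$ and $(h,z)$ gives

$$0\le\|qh-zp\|^2\le R^2(\|h\|^2+z^2)-g^2=\tau_*^2-g^2+R^2(z^2-\zeta^2).\tag{16}$$

Since $d\,\bar\Phi(\zeta)\to0$, a union bound and (16) prove (E1).

**Step 1: the largest scores.** Let $p_*=R^2h/\tau_*$. By (15) it lies in $\mathbb B$, and

$$\langle p_*,h\rangle+q(p_*)\zeta=\tau_*.$$

Fix $\omega\in(0,1)$. Lemma 10, applied to $(\omega-\|p-p_*\|)_+$, shows that a fraction of the points bounded away from zero lies within $\omega$ of $p_*$. The number of these decoys with $z_j\ge(1-\omega)\zeta$ is binomial, with mean

$$d^{\,1-(1-\omega)^2-o(1)}\gg k.$$

Each such decoy has $g_j\ge\tau_*-O(\omega)\zeta$, because $q$ is Lipschitz on $\mathbb B$.

As $\omega$ is arbitrary, with probability tending to one the $2k$ largest values of $|g_j|$ are at least $\tau_*-o(\zeta)$. Now (16) gives (E2). The same argument with $h=0$ gives (E3).

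Choose a deterministic $\tau$ such that

$$D_\tau=\{j>s:|g_j|\ge\tau\}$$

has expected size $r$. The expected counts above show that $\tau\ge\tau_*-o(\zeta)$. Moreover $\tau\le\tau_*$, since $|g_j|\ge\tau_*$ forces $|z_j|\ge\zeta$. Thus

$$0\le\tau_*^2-\tau^2=o(\zeta^2).\tag{17}$$

We study $Y=\sum_{j\in D_\tau}\xi_j$, which is a sum of independent random vectors.

**Step 2: the mean of $Y$.** Let $\psi(g)=\operatorname{sign}(g)(|g|-\tau)_+$, and for $z\sim N(0,1)$ define

$$\Psi(p)=\mathbb E\,\psi\big(\langle p,h\rangle+q(p)z\big).$$

The function $\psi$ is Lipschitz and its argument has a density, so we may differentiate under the expectation. Since $\nabla q=-p/q$,

$$\nabla\Psi(p)=\mathbb E\big[(h-pz/q)\,\mathbf 1\{|g|\ge\tau\}\big],\qquad\mathbb EY=\sum_{j>s}\nabla\Psi(p_j).\tag{18}$$

With $t_\pm=(\tau\mp\langle p,h\rangle)/q$, the gradient is

$$\nabla\Psi(p)=h\big[\bar\Phi(t_+)+\bar\Phi(t_-)\big]-\frac pq\big[\varphi(t_+)-\varphi(t_-)\big].$$

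We have $t_\pm>0$ because $\tau>R\|h\|$ eventually. Applying (16) at $z=t_+$ and $z=-t_-$, and using (17), gives $t_\pm\ge(1-o(1))\zeta$ uniformly on $\mathbb B$. Also $t_\pm$, their gradients and $h$ are all $O(\zeta)$. Hence $\nabla\Psi$ has Lipschitz constant at most

$$O(\zeta^2)\max_{p,\pm}\varphi(t_\pm)\le d^{-1+o(1)}.$$

Lemma 10 and the divergence theorem now give

$$\|\mathbb EY\|\le\frac{N}{\operatorname{vol}\mathbb B}\Big\|\int_{\mathbb B}\nabla\Psi\Big\|+o(1)\le\frac{d\,\ell}{P}\max_{\|p\|=P}|\Psi(p)|+o(1).\tag{19}$$

On the boundary, $q=\gamma$ and $t_\pm\ge(\tau-P\|h\|)/\gamma$. By (15),

$$\tau_*^2-(P\|h\|+\gamma\zeta)^2=(P\zeta-\gamma\|h\|)^2\ge(\varepsilon P\zeta/2)^2.$$

Together with (17), this gives $t_\pm\ge(1+c)\zeta$ on the boundary for a constant $c>0$. There,

$$|\Psi(p)|\le\gamma\big[\varphi(t_+)+\varphi(t_-)\big]=O\big(d^{-(1+c)^2}\big).$$

By (19), $\mathbb EY=o(1)$.

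**Step 3: fluctuations.** We have $\xi_j=(q_jh-z_jp_j)/q_j$ and $q_j\ge\gamma$. Independence and (16) yield

$$\mathbb E\|Y-\mathbb EY\|^2\le\gamma^{-2}\Big[(\tau_*^2-\tau^2)\,r+R^2d\;\mathbb E(z^2-\zeta^2)_+\Big].$$

Here

$$\mathbb E(z^2-\zeta^2)_+=\int_\zeta^\infty4t\,\bar\Phi(t)\,dt\le4\bar\Phi(\zeta)=O(1/d).$$

By (17), the variance is $o(\zeta^2r)$. Chebyshev's inequality gives $\|Y\|=o_P(\zeta\sqrt r)$.

It remains to replace $D_\tau$ by $D_\star$. These sets are nested. Since $|D_\tau|$ has mean $r$ and variance at most $r$, they differ in $O_P(\sqrt r)$ elements. Every element of either set has $|g_j|\ge\tau_*-o_P(\zeta)$. By (E1) and (16), all these elements satisfy $\|\xi_j\|=o_P(\zeta)$ uniformly. The replacement thus changes the sum by $o_P(\zeta\sqrt r)$, which proves (E4). ∎

The next lemma describes the proxy after a refit.

**Lemma 13.** *Assume (E1) and (E4). Let $T$ be a $k$-set whose set of decoys $D$ satisfies $D_\star\subset D$ and $|D\setminus D_\star|\le\ell$. Uniformly over such $T$ and over the indices,*

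$$
b_j(T)=
\begin{cases}
o(\zeta),&j\le\ell,\\
z_j/q_j+o(\zeta),&j\in D,\\
\eta q_jz_j+o(\zeta),&j>s,\ j\notin D.
\end{cases}
$$

*Proof.* The rows and columns in $B$ form a separate block, which we omit. Let $\tilde x$ equal $z_j/q_j$ on $D$ and zero elsewhere. The residual $y-A\tilde x$ vanishes on $D$ and equals $z_j$ at every other decoy. Its first $\ell$ entries form the vector

$$e=r^{-1/2}\sum_{j\in D_\star}\xi_j-r^{-1/2}\sum_{j\in D\setminus D_\star}\frac{p_jz_j}{q_j},$$

and $\|e\|=o(\zeta)$ by (E1) and (E4).

The columns in $T$ vanish outside the rows $[\ell]\cup D$. Therefore

$$\|A(x(T)-\tilde x)\|=\|\Pi_T(y-A\tilde x)\|\le\|e\|.$$

It follows that $\|x(T)-\tilde x\|=o(\zeta)$. Also, $y-Ax(T)$ is within $2\|e\|$ of the vector that equals $z_j$ at the decoys outside $D$ and zero elsewhere. Taking inner products with the columns, whose norms are at most $\sqrt M$, proves the claim. ∎

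### C.3. Proof for Theorem 4

*Proof.* The vector $h=(\gamma\bar x_{[\ell]}+w_{[\ell]})/\sqrt r$ is independent of the $z_j=w_j$. By (4), $\gamma\Lambda_K/\sqrt r=P\zeta/\gamma$, so (15) holds with probability tending to one. We may therefore assume (E1)–(E4) and $\|w\|_\infty\le\zeta$.

**The first iteration.** All decoy scores are $O(\zeta)$, whereas

$$|\langle a_i,y\rangle|\ge\gamma^2|\bar x_i|-\gamma\zeta\qquad(i\le s).$$

This proves the last assertion of the theorem and shows that $B\subset S^1$. Since $k=s+r$, we also have $D_\star\subset S^1$. The remaining $\ell$ places hold indices from $[\ell]$ or the next decoys in order of score. By (E2), every decoy in $S^1$ has $|z_j|\ge(1-o(1))\zeta$.

**Later iterations.** Suppose that $B\cup D_\star\subset S^t$ and that every decoy in $S^t$ has $|z_j|\ge(1-o(1))\zeta$. Lemma 13 applies, and the entries of $|b^{t+1}|$ fall into four groups.

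1. On $B$ they equal $|y_i|/\gamma\gg\zeta$.
2. On the decoys in $S^t$ they are $O(\zeta)$ and at least $(1/R-o(1))\zeta$.
3. On the other decoys they are at most $(\eta R+o(1))\zeta$. By (E3), at least $k$ of them are at least $(\eta R-o(1))\zeta$.
4. On $[\ell]$ they are $o(\zeta)$.

By (4), $\eta R^2$ is bounded away from one from above. Thus (HTP2) keeps the first two groups and fills any remaining places from the third. Each entering decoy has $q_j|z_j|\ge(1-o(1))R\zeta$, and hence $|z_j|\ge(1-o(1))\zeta$.

Taking $t=1$ shows that $S^2\cap[\ell]=\emptyset$ and that $S^2$ satisfies the same hypotheses. For $t=2$, the first two groups contain exactly $k$ indices. Hence $S^t=S^2$ for all $t\ge2$.

This argument is unchanged if every proxy after the first is perturbed by $o(\zeta)$ in each entry. An objective error of $o(\zeta^2)$ in (HTP3) causes only such a perturbation, because $F(x)-F(x(T))=\frac12\|A(x-x(T))\|^2$ for $x$ supported on $T$. This proves the claim about inexact solutions. ∎

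### C.4. Proof for Theorem 5

*Proof.* Write $A=A_\star$ and $X=WA$, where $W\in\mathbb R^{n\times d}$ has independent $N(0,1/n)$ entries. Put $E=W^\top W-I$.

We use the standard restricted isometry bound (Foucart and Rauhut, 2013, Theorem 9.2). With probability tending to one, every principal submatrix of $E$ of order at most $5k$ has norm at most

$$\nu=O\big(\sqrt{k\log d/n}\big)=o(k^{-1/2}).$$

If $x$ is $K$-sparse, then $Ax$ is $(K+s)$-sparse. The conditioning of $X$ thus follows from Prop. 3.

Let $v=W^\top y$. The observation $y$ depends only on $w$ and the first $s$ columns of $W$. Conditionally on these, the entries $v_j$ for $j>s$ are independent $N(0,\hat\sigma^2)$, where $\hat\sigma^2=\|y\|^2/n$. Since $\|\bar x\|^2=O(k\zeta^2)=o(n)$, we have $\hat\sigma\to1$ in probability. Moreover,

$$\|v_{[s]}-\gamma\bar x\|\le\nu\gamma\|\bar x\|+O_P(1).$$

Divide $y$ by $\hat\sigma$, which does not affect the supports chosen by HTP. Lemma 12 then applies conditionally, with $v$ in the role of the observation.

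Compare $F(x)=\frac12\|y-Xx\|^2$ with $F_0(x)=\frac12\|v-Ax\|^2$. We have

$$\nabla F(x)-\nabla F_0(x)=A^\top EAx,$$

so their first proxies agree. For a $k$-set $T$, let $x$ and $x'$ minimize $F$ and $F_0$ on $T$, respectively. Then

$$\|x'\|\le\|v_{[s]\cup T}\|/\sqrt m=O(\zeta\sqrt k),\qquad\|\nabla_TF(x')\|\le M\nu\|x'\|=o(\zeta).$$

Restricted strong convexity gives $\|x-x'\|=o(\zeta)$. Hence, for every $j$,

$$|\nabla_jF(x)-\nabla_jF_0(x')|\le M\|x-x'\|+M\nu\|x\|=o(\zeta).$$

The proxies for $F$ and $F_0$ thus differ by $o(\zeta)$ in each entry, uniformly in $T$. The argument of Section C.3 completes the proof. ∎

### C.5. Proof for Prop. 6

*Proof.* Fix $\tilde M\in(m,M)$ with $m^{-1/2}-\tilde M^{-1/2}\ge(1-\varepsilon/2)c_*$. Build (5) from $(m,\tilde M)$, with $\ell=1$ and $p_j=P$ for all $j$. Then $q_j=\gamma$, and every decoy has norm

$$\gamma'=\sqrt{\gamma^2+P^2/r}=\gamma+o(1).$$

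Replace the first $s$ columns by

$$a_i=\gamma'e_i\quad(i\ne3),\qquad a_3=\gamma'\big(\mu e_2+\sqrt{1-\mu^2}\,e_3\big),$$

where $\mu\in(0,1)$ is fixed and satisfies $\gamma^2(1\pm\mu)\in(m,M)$. All columns now have norm $\gamma'$.

The block on $B$ has spectrum in $[m,M]$ eventually. In the other block, one column was multiplied by $\gamma'/\gamma=1+o(1)$, which is at least one. By Prop. 3, the design is $(m,M,K)$-conditioned for large $k$.

Let $Z$ be the sum of the $r$ largest $z_j$. It is a $\sqrt r$-Lipschitz function of the noise, so the Gaussian Poincaré inequality gives $\operatorname{Var}Z\le r$. With probability tending to one, $\|w\|_\infty\le\zeta$ and at least $2k$ of the $z_j$ exceed $(1-o(1))\zeta$, by the binomial count in Lemma 12. These facts imply $\mathbb EZ=(1+o(1))r\zeta$. Choose

$$\bar x_1=\frac{P\,\mathbb EZ}{\gamma\gamma'\sqrt r},\qquad\bar x_2=-k\zeta,\qquad\bar x_i=\frac{k\zeta}{\mu}\quad(3\le i\le s).$$

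Then eventually

$$\bar x_{\min}=\bar x_1=(1+o(1))P\sqrt r\,\zeta/\gamma^2\ge(1-\varepsilon)\Lambda_K.$$

The scores are $g_j=Ph+\gamma z_j$, where $h$ is positive and of order $\zeta$. The $2k$ largest absolute scores therefore belong to the $2k$ largest $z_j$. This gives (E1) and (E2). Property (E4) also holds, because

$$\sum_{j\in D_\star}\xi_j=\sqrt r\,w_1-\frac P\gamma(Z-\mathbb EZ)=O_P(\sqrt r).$$

Since $\bar x_2+\mu\bar x_3=0$, we have $\langle a_2,y\rangle=O_P(1)$. Every other index of $S$ has score $\gg\zeta$. Hence

$$S^1=(S\setminus\{2\})\cup D,$$

where $D$ consists of the $r+1$ decoys with the largest scores.

The proof of Lemma 13 applies unchanged, as it uses neither the length of $a_1$ nor the form of the block on $B$. At the next iteration, the proxy therefore has magnitude $o(\zeta)$ at index 1, at least $(1/\gamma-o(1))\zeta$ on $D$, and at most $(\eta\gamma+o(1))\zeta$ on the other decoys. On $B$,

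$$b_2^2=\eta\gamma'^2(1-\mu^2)\bar x_2+O(\zeta),\qquad b_3^2=(1-\mu^2)\bar x_3+O(\zeta),\qquad b_i^2=\bar x_i+O(\zeta)\quad(3<i\le s).$$

Since $\eta\gamma^2<1$ and $|B\cup D|=k$, we obtain $S^2=B\cup D$. The following proxy equals $\bar x_i+O(\zeta)$ on all of $B$ and obeys the same bounds elsewhere, so the support never changes again. Thus $S^1$ misses index 2, and every later support misses index 1. ∎

### C.6. Proof for Corollary 7

*Proof.* For the upper bounds take $M'=2M$ and $\delta=1/k$. Then (A1) and (A2) hold eventually, and $\lambda=(1+o(1))\sigma\sqrt{2\log d}$. Theorem 2, with $\varepsilon c_*\sqrt m/2$ in place of $\varepsilon$, gives part 1. Prop. 1 gives $\|\bar x_{S\setminus S^t}\|\le(1+o(1))\Lambda$ for large $t$, which proves the second half of part 3.

For the lower bounds take $K=k+s$, so that $\Lambda_K=(1-o(1))\Lambda$. Apply Theorem 4 with $\varepsilon/2$ in place of $\varepsilon$ and arbitrarily small $\delta$. Taking $\ell=1$ and all $s$ entries equal to $(1-\varepsilon)\Lambda$ gives part 2. Taking $\ell=s$ gives the first half of part 3. ∎
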